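# THE EXACT RANGE OF WEAK CONSISTENCY OF mBIC AND mBIC2 UNDER A SPECTRAL CONDITION ON THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the criteria mBIC and mBIC2 in Gaussian linear regression with unknown variance and $p_n\ge n$ fixed regressors, $p_{0n}$ of which are relevant. We assume an identifiability condition and a bound on the size of the searched models. If the largest eigenvalue of the partial correlation matrix of the irrelevant regressors is $o(p_n/\ln^6p_n)$, then the probability of a wrong choice is at most $(1+o(1))(1-e^{-\theta_n})$ for an explicit sequence $\theta_n$. In this setting mBIC2 is consistent if $p_{0n}^2=o(n\ln p_n)$, and mBIC can remain consistent when $p_{0n}$ is proportional to $n$. Under an additional weak dependence condition the bound is attained, so consistency is equivalent to $\theta_n\to0$. Without the eigenvalue condition we prove consistency when $\theta_n\ln p_n$ is bounded.

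**2020 AMS Mathematics Subject Classification:** Primary: 62J05; Secondary: 62F12, 60G15.

**Key words and phrases:** Sparse linear regression, mBIC, mBIC2, consistency, sharp threshold.

## 1. INTRODUCTION

When the number $p_n$ of available regressors exceeds the sample size $n$, the Bayesian Information Criterion (BIC, [12]) admits too many of them, and its penalty has to grow with $p_n$. Two corrections of this kind, mBIC [2] and mBIC2 [5], are used to locate genes. It is natural to ask how large the number $p_{0n}$ of relevant regressors can be before they stop identifying the true model.

Szulc [15] proved, under an identifiability condition, that mBIC is consistent if $p_{0n}\ln p_n=o(\sqrt n)$ and that mBIC2 is consistent if $p_{0n}^2\ln p_n=o(\sqrt n)$. In [16] he replaced both right-hand sides by $O(n^a)$ with $a<1$, provided that $\ln p_n=o(n^{1-a}\ln n)$. These conditions are only sufficient.

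In this paper we find where consistency ends. We assume Gaussian errors, an identifiability condition and a limit on the size of the searched models. We also assume that the largest eigenvalue of the partial correlation matrix of the irrelevant regressors is $o(p_n/\ln^6p_n)$. Then mBIC is consistent if

$$\frac{p_{0n}}{n}(\ln n+2\ln p_n)-\ln(n\ln p_n)\to-\infty,\tag{1.1}$$

and mBIC2 is consistent if

$$p_{0n}^2=o(n\ln p_n).\tag{1.2}$$

If, in addition, the irrelevant regressors are weakly dependent in the sense of (3.16) below, both conditions are necessary, and we obtain the exact asymptotics of the error probability. For designs that violate the eigenvalue condition we prove consistency in a smaller range, which still contains the Gaussian results of [15] and [16] for the two criteria.

## 2. MODIFIED VERSIONS OF BIC

The observations follow the model

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N(0,\sigma^2I_n),\tag{2.1}$$

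where $\mathbf X$ is a deterministic $n\times p_n$ matrix with nonzero columns $X_b$ and $\sigma$ is unknown. From now on we usually omit the index $n$. A model is a set $s\subset\{1,\dots,p\}$, its size is $v(s)$, and its residual sum of squares is $RSS(s)$. The true model is $s_0=\{b:\beta_b\ne0\}$, and $p_0=v(s_0)$.

Both criteria minimize

$$\mathrm{crit}(s)=n\ln RSS(s)+\mathrm{pen}\big(v(s)\big)$$

over models of size at most $k_n$. The penalties are

$$\mathrm{pen}(v)=\begin{cases}v\ln n+2v\ln(p/c)&\text{for mBIC},\\ v\ln n+2v\ln p-2\ln(v!)&\text{for mBIC2},\end{cases}\tag{2.2}$$

where $c\ge1$ is a constant. The error probability is

$$\alpha_n=P\big(\mathrm{crit}(s)\le\mathrm{crit}(s_0)\text{ for some }s\ne s_0\text{ with }v(s)\le k_n\big),$$

and weak consistency means that $\alpha_n\to0$.

Put $d=c$ for mBIC and $d=p_0+1$ for mBIC2. The first irrelevant regressor added to $s_0$ costs $\lambda=\ln n+2\ln(p/d)$. Since $RSS(s_0)$ has only $n-p_0$ degrees of freedom, the effective cost is lower. We define

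$$t_n=\Big(1-\frac{p_0}{n}\Big)\lambda,\qquad \theta_n=(p-p_0)\,P(\chi_1^2>t_n).\tag{2.3}$$

Thus $\theta_n$ approximates the expected number of irrelevant regressors which improve $s_0$ when added one at a time. Bogdan et al. [3] used a calculation of this type to calibrate mBIC for orthogonal designs. For other designs it is not enough, because a group of regressors can improve $s_0$ although none of its members does.

The usual remedy is a union bound over all groups, which is wasteful. For the related criterion EBIC [4] with $\gamma=1$ and $p$ polynomial in $n$, the theorem of Luo and Chen [10] covers $p_0=O(n^a)$ with $a<1/4$. Further consistent criteria are given by Kim et al. [7] and Zhang et al. [17]. For known variance, Rognon-Vael et al. [11] treat penalties per regressor that exceed $2\ln(p-p_0)$ by a diverging amount. At the boundary of (1.2), however, $\lambda=2\ln p-\ln\ln p+O(1)$, which lies below this level. Our main tool, Lemma 3.1, reaches it by reducing groups to single regressors.

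## 3. WEAK CONSISTENCY OF MBIC AND MBIC2

Let $V(s)$ be the span of the columns with indices in $s$, and let $H(s)$ be the orthogonal projection on $V(s)$. Put $\mu=\mathbf X\boldsymbol\beta$, $\Delta(s)=\|(I-H(s))\mu\|^2$, $\ell=\ln p$ and $r=n/\ell$. Throughout we assume that

$$p\ge n,\qquad 1\le p_0\le\min(k_n,\,0.4n),\tag{3.1}$$

and we limit the search by

$$k_n(\ln n+2\ell)\le\kappa n\ln r+O(n),\tag{3.2}$$

where $\kappa=3/2$ for mBIC and $\kappa=1/2$ for mBIC2. This allows $k_n$ to be chosen without knowing $p_0$. It also allows the choice $k_n=kp_0$ of [15] whenever $p_0\ell=O(n)$.

IDENTIFIABILITY CONDITION: for all large $n$ and all $s$ with $s_0\not\subset s$ and $v(s)\le k_n$,

$$n\ln\Big(1+\frac{\Delta(s)}{n\sigma^2}\Big)\ge200\,v(s\,\triangle\,s_0)\,\ell.\tag{3.3}$$

Here $\triangle$ is the symmetric difference, and the constant is not optimized. Margins proportional to the number of misplaced regressors appear in [13], [6] and [17]. The condition of [10] and [15] is $\min_s\Delta(s)/(p_0\ell)\to\infty$ with $k_n=kp_0$. It implies (3.3) when $p_0\ell=O(n)$. For larger $p_0$, condition (3.3) asks for strong signals. This cannot be avoided, since $s_0$ beats the empty model only if $n\ln\big(RSS(\emptyset)/RSS(s_0)\big)>\mathrm{pen}(p_0)\ge p_0\ell$.

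In the proofs we take $\sigma=1$, and inequalities are meant for large $n$. The letter $C$ denotes constants that do not depend on $n$ or on the compared models. From (3.1) and (3.2) we get

$$\ell=O(n),\qquad p_0+k_n+1\le0.95n,\qquad k_n\le Cr\ln(2+r).\tag{3.4}$$

The increments of $\mathrm{pen}$ on $\{0,\dots,n\}$ are nonincreasing and lie in $[\ell,3\ell]$. Hence $0.6\ell\le t_n\le3\ell$. As $P(\chi_1^2>u)\sim\sqrt{2/(\pi u)}\,e^{-u/2}$, we have

$$\theta_n\asymp\frac{pe^{-t_n/2}}{\sqrt\ell}=\frac{d}{\sqrt{n\ell}}\exp\Big(\frac{p_0\lambda}{2n}\Big).\tag{3.5}$$

In particular, $1/p=o(\theta_n)$ and $\theta_n\ge1/(Cn)$.

Our first theorem places no restriction on the correlations among the irrelevant regressors.

**THEOREM 3.1.** *Assume the model* (2.1) *and the conditions* (3.1)–(3.3). *If $\theta_n\ln p=O(1)$, then $\alpha_n\to0$.*

**Proof.** The assumption on $\theta_n$ is used only in the last step, so the bounds (3.6)–(3.9) will be available later.

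By (3.3), the columns in $s_0$ are linearly independent. For a set $J$ of $j\le k_n$ irrelevant regressors put

$$T_J=n\ln\frac{RSS(s_0)}{RSS(s_0\cup J)}.$$

We may assume that $\dim V(s_0\cup J)=p_0+j$, since enlarging this space only increases $T_J$. As in [1], we use the exact distribution of the ratio. With $\nu=n-p_0-j$, the variable $e^{-T_J/n}$ is $\mathrm{Beta}(\nu/2,j/2)$. So $T_J$ has the density

$$\frac{\Gamma((\nu+j)/2)}{n\,\Gamma(\nu/2)\Gamma(j/2)}\,e^{-\nu t/(2n)}(1-e^{-t/n})^{j/2-1}\le\frac{t^{j/2-1}e^{-(\nu-1)t/(2n)}}{2^{j/2}\Gamma(j/2)}.$$

Here we used $\Gamma((\nu+j)/2)/\Gamma(\nu/2)\le(n/2)^{j/2}$ and $ue^{-u}\le1-e^{-u}\le u$.

By (3.4), $(\nu-1)/n\ge1/20$. Therefore the logarithmic derivative of the right-hand side is at most $-1/80$ for $t\ge40j$. Integration and Stirling's formula give

$$P(T_J\ge t)\le C^j(t/j)^{j/2-1}\exp\Big\{-\frac t2\Big(1-\frac{p_0+j+1}{n}\Big)\Big\},\qquad t\ge40j.\tag{3.6}$$

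The same argument gives $P(\chi_j^2\ge t)\le C^j(t/j)^{j/2-1}e^{-t/2}$ for $t\ge40j$.

*The case $s_0\not\subset s$.* Write $J=s\setminus s_0$ and $h=v(s\triangle s_0)$. The variable

$$Z(s)=\frac{\mu^T(I-H(s))\boldsymbol\epsilon}{\sqrt{\Delta(s)}}$$

is standard normal. Consider the event on which $\|\boldsymbol\epsilon\|^2\le1.2n$ and, for all searched $s$ with $s_0\not\subset s$,

$$Z(s)\ge-2\sqrt{h\ell},\qquad T_J\le90\,v(J)\ell.$$

There are at most $p^h$ models with a given $h$. By (3.6), the complement of this event has probability at most

$$e^{-n/C}+\sum_{h\ge1}p^{h}p^{-2h}+\sum_{j\ge1}\big(C\sqrt\ell\,p^{-5/4}\big)^j=o(\theta_n).$$

On the event, (3.3) gives $\Delta(s)\ge200h\ell$. The vector $(I-H(s))\mu$ lies in $V(s\cup s_0)$ and is orthogonal to $V(s)$, so

$$RSS(s)-RSS(s\cup s_0)\ge\big(\sqrt{\Delta(s)}+Z(s)\big)^2\ge0.6\,\Delta(s).$$

Since $RSS(s\cup s_0)\le1.2n$, concavity of the logarithm and (3.3) yield

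$$n\ln\frac{RSS(s)}{RSS(s\cup s_0)}\ge n\ln\Big(1+\frac{\Delta(s)}{2n}\Big)\ge100h\ell.$$

Thus $\mathrm{crit}(s)-\mathrm{crit}(s_0)\ge100h\ell-90h\ell-3h\ell>0$. We have shown that

$$P\big(\mathrm{crit}(s)\le\mathrm{crit}(s_0)\text{ for some searched }s\text{ with }s_0\not\subset s\big)=o(\theta_n).\tag{3.7}$$

*The case $s_0\subset s$.* For $1\le j\le k_n-p_0$ put $\pi_j=\mathrm{pen}(p_0+j)-\mathrm{pen}(p_0)$, so that $j\ell\le\pi_j\le j\lambda$. Let $E_j$ be the sum of $P(T_J\ge\pi_j)$ over all $J$ of size $j$. We have

$$\binom pje^{-\pi_j/2}\le\begin{cases}c^jn^{-j/2}/j!&\text{for mBIC},\\ n^{-j/2}\binom{p_0+j}{j}&\text{for mBIC2}.\end{cases}$$

Put $g_j=1/j$ for mBIC and $g_j=1+p_0/j$ for mBIC2. By (3.6) and $\lambda=O(n)$,

$$E_j\le\ell^{-1}(Cq_j)^j,\qquad q_j=g_j\,r^{-1/2}\exp\Big(\frac{(p_0+j)\lambda}{2n}\Big).$$

By (3.2), the exponential is at most $Cr^{\kappa/2}$.

Suppose that $j\le r$. Then $e^{j\lambda/(2n)}\le e^{3/2}$, and (3.5) gives $q_j\le C\theta_n\ell$. Hence

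$$E_j\le\ell^{-1}(C\theta_n\ell)^j\qquad\text{for }j\le r.\tag{3.8}$$

More precisely, $q_j\le C\theta_n\ell/j$ for mBIC and $q_j\le C\theta_n\ell/j+Cr^{-1/4}$ for mBIC2.

Suppose that $j>r$. Then $q_j\le Cr^{-3/4}$ for mBIC and, by (3.4), $q_j\le Cr^{-1/4}\ln(2+r)$ for mBIC2.

Since $j\le Cr\ln(2+r)$, in all cases

$$E_j\le\ell^{-1}\Big(\frac{C\theta_n\ell}{j}+\frac{C}{j^{1/6}}\Big)^j.\tag{3.9}$$

If $\theta_n\ell=O(1)$, then $\sum_jE_j=O(1/\ell)$. Together with (3.7), this proves the theorem. ∎

We now remove the factor $\ln p$ from the assumption. For $b\notin s_0$ let

$$w_b=\frac{(I-H(s_0))X_b}{\|(I-H(s_0))X_b\|}.$$

The denominator is positive, since otherwise exchanging $b$ for a suitable true regressor would give $\Delta(s)=0$. The numbers $\rho_{bb'}=w_b^Tw_{b'}$ are the partial correlations of the irrelevant regressors given the true ones. Their matrix has the largest eigenvalue $\|\sum_bw_bw_b^T\|$, which never exceeds $p$.

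SPECTRAL CONDITION:

$$\Big\|\sum_{b\notin s_0}w_bw_b^T\Big\|=o(p/\ell^6).\tag{3.10}$$

No lower bound on eigenvalues is involved, and irrelevant regressors may be exactly collinear. The matrix in (3.10) has trace $p-p_0$ and rank at most $n$, so the condition implies $\ell^6=o(n)$.

The next lemma says that, under this condition, a group of regressors rarely fits the noise well unless one of its members does. The counting step resembles the fingerprint argument of Kleitman and Winston [8].

**LEMMA 3.1.** *Fix $A\ge1$. Let $(w_b)$ be at most $p$ unit vectors in $\mathbb R^n$ with $\|\sum_bw_bw_b^T\|\le\eta^4p/\ell^6$, where $\eta=\eta_n\to0$. Let $P_J$ be the projection on the span of $\{w_b:b\in J\}$. For $\boldsymbol\epsilon\sim\mathcal N(0,I_n)$ put $Q(J)=\|P_J\boldsymbol\epsilon\|^2$ and $z_b=w_b^T\boldsymbol\epsilon$. Then, for $\ell/2\le u\le3\ell$ and large $n$,*

$$\begin{aligned}&P\big(Q(J)>u\,v(J)\text{ for some }J\text{ with }v(J)\le A\ell\big)\\&\qquad\le P\big(\max_bz_b^2>u-12A\eta\big)+\sum_{j\ge1}\Big(\frac{C\eta\,pe^{-u/2}}{\sqrt\ell}\Big)^j.\end{aligned}\tag{3.11}$$

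**Proof.** Call a set *linked* if it can be built from the empty set by steps of the following two kinds, where $B$ is the set built so far:

1. add an index $b\notin B$ with $\|P_Bw_b\|>\eta\ell^{-3/2}$;
2. add two distinct indices $b,b'\notin B$ with $|w_b^Tw_{b'}|>\eta\ell^{-2}$.

This notion depends only on the vectors $w_b$, and not on $\boldsymbol\epsilon$.

We first count linked sets. If $v(B)\le A\ell$, then

$$\sum_b\|P_Bw_b\|^2=\mathrm{tr}\Big(P_B\sum_bw_bw_b^T\Big)\le A\eta^4p/\ell^5.$$

So a step of the first kind can be made in at most $A\eta^2p/\ell^2\le\eta p/\ell$ ways. For each $b$ we have $\sum_{b'}(w_b^Tw_{b'})^2\le\eta^4p/\ell^6$, so a step of the second kind can be made in at most $(\eta p/\ell)^2$ ways.

There are at most $2^j$ sequences of kinds of steps leading to size $j$. Hence there are at most $(2\eta p/\ell)^j$ linked sets of size $j\le A\ell$. Each of them satisfies $Q(J)>uj$ with probability at most $(C\sqrt\ell\,e^{-u/2})^j$. The series in (3.11) therefore bounds the probability that some linked set of size at most $A\ell$ has $Q(J)>u\,v(J)$.

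Suppose now that no such linked set exists, but the event on the left of (3.11) occurs. Take a set $J$ with $v(J)\le A\ell$ and $Q(J)>u\,v(J)$ that is minimal with respect to inclusion. Let $B$ be a maximal linked subset of $J$, possibly empty. Then $G=J\setminus B$ is nonempty, and minimality of $J$ gives

$$Q(B)\le u\,v(B)\le3A\ell^2,\qquad Q(J)-Q(B)>u\,v(G).\tag{3.12}$$

Put $\tilde w_b=w_b-P_Bw_b$ for $b\in G$. By maximality of $B$, neither kind of step is possible with indices from $G$. Thus each entry of the Gram matrix of the $\tilde w_b$ differs from the corresponding entry of the identity by at most $2\eta\ell^{-2}$. Its smallest eigenvalue is then at least $1-2A\eta/\ell$.

The difference $Q(J)-Q(B)$ is the squared length of the projection of $\boldsymbol\epsilon$ on the span of these vectors. Consequently,

$$u\,v(G)<Q(J)-Q(B)\le\frac{1}{1-2A\eta/\ell}\sum_{b\in G}(\tilde w_b^T\boldsymbol\epsilon)^2,$$

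and some $b\in G$ satisfies $(\tilde w_b^T\boldsymbol\epsilon)^2>u-6A\eta$. By (3.12),

$$|z_b-\tilde w_b^T\boldsymbol\epsilon|\le\|P_Bw_b\|\sqrt{Q(B)}\le\eta\sqrt{3A/\ell}.$$

It follows that $z_b^2>u-6A\eta-2\sqrt{3\ell}\,\eta\sqrt{3A/\ell}\ge u-12A\eta$. ∎

Our main theorem bounds the error probability of the whole search by that of $p-p_0$ independent tests.

**THEOREM 3.2.** *Assume the model* (2.1), *the conditions* (3.1)–(3.3) *and the spectral condition* (3.10). *Then*

$$\alpha_n\le(1+o(1))(1-e^{-\theta_n}).\tag{3.13}$$

*In particular, the criterion is consistent if $\theta_n\to0$.*

**Proof.** Passing to subsequences, we may assume that $\theta_n$ and $\theta_n\ell$ have limits in $[0,\infty]$. If $\theta_n\to\infty$, there is nothing to prove. So let $\theta_n$ be bounded, in which case $\theta_n\asymp1-e^{-\theta_n}$.

Models with $s_0\not\subset s$ contribute $o(\theta_n)$ by (3.7). By (3.9), for a large constant $A$ we have $E_j\le e^{-2j}$ for all $j>A\ell$. The supersets with $j>A\ell$ therefore contribute $O(p^{-2})=o(\theta_n)$.

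Now consider $s=s_0\cup J$ with $j=v(J)\le A\ell$. In the notation of Lemma 3.1, $RSS(s_0)-RSS(s)=Q(J)$. Hence $\mathrm{crit}(s)\le\mathrm{crit}(s_0)$ is equivalent to

$$Q(J)\ge RSS(s_0)\big(1-e^{-\pi_j/n}\big).\tag{3.14}$$

The variable $RSS(s_0)$ is $\chi^2_{n-p_0}$. Outside an event of probability $2\exp(-n^{1/3}/C)=o(\theta_n)$, we have $|RSS(s_0)/(n-p_0)-1|\le n^{-1/3}$. Since $\ell^6=o(n)$, it follows that, uniformly in $j\le A\ell$,

$$RSS(s_0)\big(1-e^{-\pi_j/n}\big)=\Big(1-\frac{p_0}{n}\Big)\pi_j+o(j).\tag{3.15}$$

For $j=1$ this equals $t_n+o(1)$.

Suppose first that $\theta_n\ell\to0$. We have $A\ell\le r$, so (3.8) shows that the sets with $2\le j\le A\ell$ contribute $O(\theta_n^2\ell)=o(\theta_n)$. Only single regressors remain.

Suppose next that $\theta_n\ell$ is bounded away from zero. For mBIC, $\pi_j=j\lambda$. For mBIC2, (3.5) and $\ell^6=o(n)$ imply that $p_0/\ell\to\infty$, and so

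$$\pi_j=j\lambda-2\sum_{i=1}^j\ln\frac{p_0+i}{p_0+1}=j\big(\lambda+o(1)\big)$$

uniformly in $j\le A\ell$. Thus (3.14) implies $Q(J)>uj$ for a deterministic $u=t_n-o(1)$. We apply Lemma 3.1. By (3.5), the series in (3.11) is $\sum_{j\ge1}(C\eta\theta_n)^j=o(\theta_n)$.

In both cases we obtain

$$\alpha_n\le P\big(\max_bz_b^2>u'\big)+o(\theta_n)\qquad\text{for some }u'=t_n-o(1).$$

Šidák's inequality [14] states that jointly normal, standard variables $z_1,\dots,z_N$ satisfy $P(\max_bz_b^2\le u')\ge P(\chi_1^2\le u')^N$. Since $(p-p_0)P(\chi_1^2>u')=(1+o(1))\theta_n$, this gives (3.13). ∎

**REMARK 3.1.** In the first case we used only $\ell^6=o(n)$. So (3.13) holds for every design satisfying (3.1)–(3.3) if $\ell^6=o(n)$ and $\theta_n\ell\to0$.

**REMARK 3.2.** For consistency, a bounded number of dominant factors can be removed before (3.10) is checked. Suppose that a space $U\supset V(s_0)$ has dimension $p_0+O(1)$. Suppose also that $X_b\in U+\mathbb Rw_b'$ for all $b\notin s_0$, where the unit vectors $w_b'\perp U$ satisfy (3.10). Then $\theta_n\to0$ still implies $\alpha_n\to0$.

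Indeed, $Q(J)\le\xi+Q'(J)$, where $Q'$ is defined by the $w_b'$ and $\xi$ is a $\chi^2$ variable with a bounded number of degrees of freedom that does not depend on $J$. On the event $\xi\le M$ we repeat the proof with $Q'$ and $u=t_n-M-1$. This gives $\alpha_n\le P(\xi>M)+O(e^{M/2}\theta_n)$ for every fixed $M$.

The last theorem shows that (3.13) cannot be improved. Since duplicated columns do not produce new fits, we need an assumption that excludes them.

WEAK DEPENDENCE CONDITION: for some fixed $\delta>0$,

$$\max_{b\ne b'}|\rho_{bb'}|\le1-\delta,\qquad \max_b\#\{b':|\rho_{bb'}|>\ell^{-2}\}\le p^{o(1)}.\tag{3.16}$$

**THEOREM 3.3.** *Under the assumptions of Theorem* 3.2, *suppose that $k_n\ge p_0+1$ and that* (3.16) *holds. Then*

$$\alpha_n=(1+o(1))(1-e^{-\theta_n}).$$

*In particular, the criterion is consistent if and only if $\theta_n\to0$.*

**Proof.** Only the lower bound is needed. By (3.14) and (3.15) with $j=1$,

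$$\alpha_n\ge P\big(\max_bz_b^2>u\big)-2\exp(-n^{1/3}/C)\tag{3.17}$$

for some $u=t_n+o(1)$, and hence also for any larger $u$.

The normal comparison inequality ([9], Theorem 11.1.2) states that jointly normal, standard variables $z_1,\dots,z_N$ with correlations $\rho_{bb'}$ satisfy

$$\Big|P\big(\max_bz_b^2\le u\big)-P(\chi_1^2\le u)^N\Big|\le\frac2\pi\sum_{b<b'}\frac{|\rho_{bb'}|}{\sqrt{1-\rho_{bb'}^2}}\exp\Big(-\frac{u}{1+|\rho_{bb'}|}\Big).$$

Take $N=p-p_0$ and $u\asymp\ell$, and put $\vartheta=NP(\chi_1^2>u)\asymp pe^{-u/2}/\sqrt\ell$. The pairs with $|\rho_{bb'}|\le\ell^{-2}$ contribute

$$O(p^2\ell^{-2}e^{-u})=O(\vartheta^2/\ell).$$

By (3.16), the other pairs contribute at most

$$Cp^{1+o(1)}e^{-u/(2-\delta)}\le\vartheta\,p^{o(1)}e^{-\delta u/4}=o(\vartheta).$$

For bounded $\vartheta$ we conclude that $P(\max_bz_b^2>u)=(1+o(1))(1-e^{-\vartheta})$.

Along subsequences with bounded $\theta_n$ we take $u=t_n+o(1)$ in (3.17). Then $\vartheta\sim\theta_n$, and the claim follows. Along subsequences with $\theta_n\to\infty$ we choose $u>t_n+1$ so that $\vartheta$ equals a given constant $M$. Then $\liminf\alpha_n\ge1-e^{-M}$ for every $M$. ∎

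The assumptions of Theorem 3.3 can be met for all dimensions satisfying (3.1), (3.2), $k_n>p_0$ and $\ell^6=o(n)$. Take orthonormal true columns with sufficiently large coefficients. Draw the other columns independently and uniformly from the unit sphere of the orthogonal complement. Then $\Delta(s)=\sum_{b\in s_0\setminus s}\beta_b^2$. With probability tending to one, the norm in (3.10) is $O(p/n)$ and $\max_{b\ne b'}|\rho_{bb'}|=O(\sqrt{\ell/n})=o(\ell^{-2})$.

Conditions (3.10) and (3.16) also follow from the sparse Riesz condition quoted in [15], provided that $K=k_n-p_0$ satisfies $K/\ell^6\to\infty$. That condition puts the eigenvalues of $X(s)^TX(s)/n$ between two positive constants for all $v(s)\le k_n$, where $X(s)$ consists of the columns in $s$. By taking Schur complements, every $K\times K$ principal block of $(\rho_{bb'})$ has eigenvalues in $[1/C,C]$. So $|\rho_{bb'}|\le1-1/C$, and each $b$ has at most $C\ell^4$ indices $b'$ with $|\rho_{bb'}|>\ell^{-2}$. Splitting the indices into blocks of size $K$ shows that the norm in (3.10) is $O(p/K)$.

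We finish by translating the theorems into conditions on $p_0$.

**COROLLARY 3.1.** *Assume the model* (2.1) *and the conditions* (3.1)–(3.3).

(a) *mBIC is consistent if $p_0(\ln n+2\ln p)/n\le\ln(n/\ln p)+O(1)$, and mBIC2 is consistent if $p_0^2\ln p=O(n)$.*

(b) *If* (3.10) *holds, mBIC is consistent under* (1.1) *and mBIC2 is consistent under* (1.2).

(c) *If* (3.10) *and* (3.16) *hold and $k_n\ge p_0+1$, then* (1.1) *and* (1.2) *are also necessary. Moreover, if $p_0/\sqrt{n\ln p}\to\tau\in(0,\infty)$, then mBIC2 selects the true model with probability tending to $e^{-\tau/\sqrt\pi}$.*

**Proof.** For mBIC, the statements follow from (3.5) and Theorems 3.1–3.3, since $p_0\lambda/n=p_0(\ln n+2\ell)/n+O(1)$.

For mBIC2, the exponential in (3.5) is at least one. It is bounded if $p_0^2\ell=O(n)$, and it tends to one if $p_0^2=O(n\ell)$ and $\ell^6=o(n)$. This gives (a), (b) and the necessity in (c).

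Finally, if $p_0/\sqrt{n\ell}\to\tau$, then $p-p_0\sim p$, $t_n=\lambda+o(1)$ and $\lambda\sim2\ell$. Therefore

$$\theta_n\sim\sqrt{\frac{2}{\pi\lambda}}\,\frac{p_0}{\sqrt n}\to\frac{\tau}{\sqrt\pi}.$$

∎

## 4. DISCUSSION

Under the identifiability, spectral and weak dependence conditions, and with the search limited by (3.2), the error probability of mBIC and mBIC2 is asymptotically equal to that of independent tests of the irrelevant regressors. The two criteria then have very different ranges. For $p=n^b$ with $b\ge1$, mBIC is consistent up to $p_0\sim n/(1+2b)$, provided that the signals satisfy (3.3). For mBIC2 the limit is of order $\sqrt{n\ln n}$. This agrees with their construction: mBIC imitates the Bonferroni correction, while mBIC2 aims at the false discovery rate and accepts some false regressors once there are many true ones.

Our results are restricted to Gaussian errors, and the spectral condition requires $\ln p=o(n^{1/6})$. For arbitrary designs a gap remains. We proved that $\theta_n\ln p=O(1)$ is sufficient, and that nothing weaker than $\theta_n\to0$ can be sufficient when $\ln^6p=o(n)$ and $k_n>p_0$. For mBIC with $p=n^b$ this gap does not affect the leading constant $1/(1+2b)$. For mBIC2 it is a factor $\ln p$ in $p_0$. We have not been able to decide whether Theorem 3.2 holds without the spectral condition.
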